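# The Price of Personalisation in Trial-Offer Cultural Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that knows its users' tastes can show each user her best items first. Simulations by Zhu, Cheung and Xie suggest that, in a cultural market with social influence, this is more efficient than one common ranking by average quality. We determine how far this observation is from a guarantee. We use their trial-offer model, with a popularity signal shared by all users, a common feedback exponent $0<r<1$, and visibilities determined by list position alone.

The *price of personalisation* is the worst-case factor by which personalised quality ranking lowers equilibrium efficiency. We determine it within absolute constant factors for every profile of position bias. For $k$ equally visible slots it is $\Theta(k^{\min\{r/(1-r),\,1-r\}})$. Over all profiles with $k$ slots it is $r^r(1-r)^{1-r}k^{1-r}+O(1)$, and all user types can suffer this loss at once. For fixed $r$, with $m$ user types and unrestricted profiles, it is $(1+o(1))(m/2)^{2r/(1-r)}$. Efficiency and diversity can also fall together, and we find the exact exponents of the joint loss.

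Our lower bounds hold in markets that converge almost surely under both rankings. Up to factors depending only on $r$, our upper bounds on the price also hold along almost every trajectory, convergent or not.

## 1 Introduction

A content platform steers attention in two ways: it ranks the items, and it displays how popular they are. The ranking is often tailored to the user, while the count of plays or downloads is the same for everybody. The list shown to one group therefore changes the choices of other groups. A platform that is deciding whether to personalise needs to know how large this side effect can be.

Zhu, Cheung and Xie [12] model this setting as a trial-offer (T-O) market with heterogeneous users. A user picks an item to try according to its visibility and popularity, and then buys it with a probability given by its quality for her. They prove convergence for two classes of such markets, and show that the equilibrium maximises an ex-post Nash social welfare. In their MovieLens simulations, ranking by each group's own qualities is more efficient than treating the population as one group.

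Is there a theorem behind this observation? Without social influence there is one, by the rearrangement inequality. There is also one when feedback is linear and each group has its own popularity signal [1]. We show that with a shared sublinear signal the statement fails even up to a constant factor, and we find the best guarantees that do hold.

### Our contributions

We compare personalised quality ranking with the common ranking by average quality. Throughout, all users share one popularity signal and one exponent $r\in(0,1)$, and visibility depends only on position.

Our first result determines the price of personalisation, within absolute constants, for each profile of position bias. The key parameter is the *half-life* of the profile, the number of positions needed to halve visibility. For fixed $r$, a family of profiles has bounded price exactly when it has bounded half-life.

We then find the leading constants in two worst cases. With $k$ slots the price is $r^r(1-r)^{1-r}k^{1-r}+O(1)$, and this loss can fall on every user type. With $m$ types and unrestricted profiles it is asymptotic to $(m/2)^{2r/(1-r)}$, which is $m^2/4$ for the square-root signal. We also show that the lost efficiency need not be repaid in diversity.

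In all our lower bounds, the common ranking puts the market in the first convergent class of [12], and the personalised ranking puts it in the second. The loss is thus the almost sure outcome of a stable market. For general markets, we show that the upper bounds on the price hold without any convergence assumption, up to factors depending on $r$.

Section 2 gives the model and Section 3 the results. Section 4 explains the method, and Section 5 works out a small example. Complete proofs are in the appendices.

### Related work

The T-O model was proposed by Krumme et al. [7] to explain the MusicLab experiment [10]. For homogeneous users, quality ranking is asymptotically optimal when $r=1$ [11], and Maldonado et al. [8] found the limit of the market when $r<1$. The analysis of [12] has since been extended to markets in which creators adapt their qualities [13].

The closest result is due to Berbeglia, Berbeglia and Van Hentenryck [1], whose average quality ranking is our benchmark. For $r=1$, they show that personalising both the ranking and the popularity signal multiplies long-run efficiency by a factor between $1$ and $m$. Their segments evolve independently. Ours are coupled through the signal, as in [12], and we know of no earlier worst-case comparison of the two rankings in that setting.

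In other models, personalised search rankings can impair social learning [6], recommenders can reduce sales diversity [4], and the gains of personalisation over public rankings have been quantified [2]. Our examples resemble Braess's paradox [3], in that an apparent improvement for each user harms all of them. The idea of carrying an equilibrium bound over to trajectories, through an inequality valid in every state, comes from Roughgarden [9].

## 2 Model: The Trial-Offer Market with Ranked Lists

### 2.1 Stochastic Trial-Offer Market

There are $m$ user types and $n$ items. Type $i$ forms a fraction $w_i>0$ of the population. After trying item $j$, such a user buys it with probability $q_{ij}$. We assume that each type has $q_{ij}>0$ for some $j$. Write

$$a_{ij}=w_iq_{ij},\qquad \bar q_j=\sum_i a_{ij},\qquad p=\frac1{1-r},\qquad s=\frac r{1-r},$$

so that $s=p-1=rp$. Items are numbered so that $\bar q_1\ge\bar q_2\ge\cdots$.

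A *profile with $k$ slots*, where $k\le n$, is a sequence $1=\iota_1\ge\dots\ge\iota_k>0$, with $\iota_\ell=0$ for $\ell>k$. Each type sees a fixed ranking. If item $j$ is in position $\ell$ for type $i$, its visibility is $v_{ij}=\iota_\ell$. This is the position model of [12, Section 5] with all appeal factors equal.

Users arrive one at a time. Let $d^t$ be the vector of purchase counts after $t$ arrivals, with $d^0_j\ge1$. In state $d$, a user of type $i$ tries item $j$ with probability

$$x_{ij}(d)=\frac{v_{ij}d_j^r}{Z_i(d)},\qquad\text{where } Z_i(d)=\sum_l v_{il}d_l^r .$$

The next user buys item $j$ with probability $y_j(d)=\sum_i a_{ij}x_{ij}(d)$, and buys some item with probability $Y(d)=\sum_jy_j(d)$. These probabilities depend only on the market shares $\phi=d/\sum_jd_j$.

### 2.2 Equilibrium, Efficiency and Diversity

**Definition 2.1.** A vector $\phi$ of market shares is a *trial-offer market equilibrium* (TOME) if $\phi=y(\phi)/Y(\phi)$. It is *interior* if $\phi_j>0$ whenever $\sum_ia_{ij}v_{ij}>0$. Its *efficiency* is $E=Y(\phi)$, and its *diversity* is $H(\phi)=-\sum_j\phi_j\log\phi_j$.

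We describe an interior TOME by its sales vector $b=y(\phi)$, so that $E=\sum_jb_j$ and $b_j\le\bar q_j$. The equilibrium condition becomes

$$b_j^{1-r}=g_j(b)\ \text{ for all } j,\qquad\text{where } g_j(d)=\sum_i\frac{a_{ij}v_{ij}}{Z_i(d)}. \tag{1}$$

**Theorem 2.2** ([12, Theorems 2.3 and 3.7]). *For $0<r<1$, an interior TOME exists. If $v_{ij}$ does not depend on $i$, or if $q_{ij}$ does not depend on $i$, then it is unique and the market shares converge to it almost surely.*

### 2.3 The Two Rankings

The *personalised ranking* shows type $i$ the items in decreasing order of $q_{ij}$. The *common ranking* shows everyone the items in decreasing order of $\bar q_j$. We mark equilibrium quantities of the common ranking with $c$. Unmarked quantities refer to the personalised ranking.

Under the common ranking all the $Z_i$ have one value $Z_c$, and (1) gives

$$Z_c^p=\sum_j\iota_j^p\bar q_j^{\,s},\qquad b_j^c=\Big(\frac{\iota_j\bar q_j}{Z_c}\Big)^p,\qquad x_j^c=\frac{\iota_j^p\bar q_j^{\,s}}{Z_c^p},\qquad E_c=\frac{\sum_j(\iota_j\bar q_j)^p}{Z_c^p}. \tag{2}$$

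**Definition 2.3.** The *price of personalisation* $\mathrm{PoP}(\iota)$ is the supremum of $E_c/E$ over all markets with profile $\iota$, all ways of breaking ties, and all interior TOMEs. The price $\mathrm{PoP}_m$ is the same supremum over all profiles and all markets with at most $m$ types.

Multiplying the matrix $a$ by a constant multiplies $b$ and $b^c$ by that constant. We may therefore specify a market by any nonnegative matrix $a$ without zero rows.

**Definition 2.4.** In a *consensus market*, each type $i$ has a set $L_i$ of exactly $k$ items, and there are numbers $\omega_i,\theta_j>0$ such that $a_{ij}=\omega_i\theta_j$ for $j\in L_i$ and $a_{ij}=0$ otherwise.

Such a market is realised by $w_i\propto\omega_i$ and $q_{ij}=\theta_j/\max_l\theta_l$ on $L_i$. Thus all users who have any interest in an item agree on its quality. The personalised ranking shows type $i$ exactly the items of $L_i$, and the qualities of unseen items do not affect the process. By Theorem 2.2, a consensus market converges almost surely to a unique interior TOME under each of the two rankings.

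## 3 Results

All statements concern the model of Section 2, with $0<r<1$.

### 3.1 The price for every position profile

The *half-life* of $\iota$ is the least integer $K\ge1$ such that $\iota_{\ell+K}\le\iota_\ell/2$ for all $\ell$. Clearly $K\le k$. Define

$$W=\sum_{\ell=1}^K\iota_\ell^p,\qquad \Lambda(\iota)=\min\Big\{K^{1-r},\ \frac{K^p}{W}\Big\}.$$

**Theorem 3.1.** *For every profile $\iota$,*

$$\frac{\Lambda(\iota)}{36}\ \le\ \mathrm{PoP}(\iota)\ \le\ 6\,\Lambda(\iota).$$

*The lower bound holds already for consensus markets.*

Since $W\le K$, we have $K^{\min\{s,1-r\}}\le\Lambda\le K^{1-r}$. Geometrically decaying visibility therefore limits the loss to a constant, however long the list. Power-law decay does not.

**Corollary 3.2.** *Fix $r$ and $\alpha\ge0$, and let $\iota_\ell=\ell^{-\alpha}$ for $\ell\le k$. Then*

$$\mathrm{PoP}(\iota)=\Theta\big(k^{\min\{(r+\alpha)/(1-r),\ 1-r\}}\big).$$

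For equally visible slots ($\alpha=0$), intermediate feedback is the most harmful. The exponent peaks at $r=(3-\sqrt5)/2$, where it equals $(\sqrt5-1)/2$.

### 3.2 Every user type can lose

Let $c_r=r^r(1-r)^{1-r}$.

**Theorem 3.3.** *Let $k\ge2$. Every profile with $k$ slots satisfies*

$$\mathrm{PoP}(\iota)\le1+c_r(k-1)^{1-r}.$$

*For every $\rho<c_r(k-2)^{1-r}$, there is a consensus market with $k$ slots in which every type's equilibrium purchase probability under the common ranking exceeds $\rho$ times its value under the personalised ranking.*

The two bounds differ by at most $2$. Because every type loses, the same gap appears in the utilitarian, Nash and egalitarian welfare of the purchase probabilities. The ex-post Nash welfare property of [12, Proposition 3.5] concerns a fixed visibility matrix. It cannot be strengthened to a constant-factor guarantee against the common ranking for any of these measures.

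### 3.3 The price with few user types

**Theorem 3.4.** *For every $m\ge1$,*

$$\Big\lfloor\frac{m^2}4\Big\rfloor^{s}\ \le\ \mathrm{PoP}_m\ \le\ \Big(\frac{(m+e)^2}{4}\Big)^{s},$$

*where $e$ is Euler's number. The lower bound holds already for consensus markets. For fixed $r$, it follows that $\mathrm{PoP}_m=(1+o(1))(m/2)^{2r/(1-r)}$ as $m\to\infty$.*

The upper bound does not depend on the number of items or slots.

### 3.4 Efficiency and diversity can fall together

A homogeneous T-O market maximises an efficiency term plus $(1-r)H(\phi)$ [12, Theorem 3.1]. One might hope that whatever personalisation loses in efficiency, it gains in diversity. The next theorem gives the actual relation.

**Theorem 3.5.** *In every market with $k$ slots, every interior TOME satisfies*

$$\log\frac{E_c}{E}+(1-r)H(\phi^c)\ \le\ (1-r)\log k+\log2 .$$

*Conversely, fix $r$ and $\gamma\in[0,1)$. There are consensus markets with $k\to\infty$ slots for which*

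$$H(\phi^c)=\gamma\log k+o(1),\qquad H(\phi)=o(1),\qquad \frac{E_c}{E}=k^{(1-r)(1-\gamma)-o(1)}.$$

Thus personalisation can replace about $k^\gamma$ equally successful items by a near monopoly while losing a polynomial factor in sales. For that loss of entropy, the exponent of the loss in sales is the largest possible.

### 3.5 Guarantees without convergence

Theorem 2.2 does not cover general personalised markets. The following bound applies to their actual sales.

**Theorem 3.6.** *Consider any market with $m$ types and profile $\iota$, under the personalised ranking. Almost surely,*

$$\liminf_{t\to\infty}\frac1t\sum_jd_j^t\ \ge\ \frac{E_c}{\min\{18p\,\Lambda(\iota),\ m^{2s}\}}.$$

Consensus markets converge, so Theorems 3.1 and 3.4 show that each of the two terms is optimal up to a factor depending only on $r$.

## 4 Analysis

### 4.1 Bounding the Attention Lost to Worse Items

Under the personalised ranking, a user tries something worse than item $j$ only by going below $j$ in her list. If many users do so while $j$ has few sales, then $g_j$ is large and the sales of $j$ grow. The first lemma makes this precise.

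Let $S(d)$ be the sum of the $K$ largest numbers $d_l^r$, and let

$$R_j(d)=\max_{i:\,v_{ij}>0}\ \sum_{l\text{ below }j\text{ for type }i}\frac{v_{il}}{v_{ij}}\,d_l^r,$$

with $R_j=0$ if no type sees $j$.

**Lemma 4.1.** *Under the personalised ranking, for every item $j$ and every $d\ge0$ with all $Z_i(d)>0$,*

$$\bar q_j\le Y(d)+R_j(d)\,g_j(d),\qquad R_j(d)\le\min\Big\{2S(d),\ (k-1)^{1-r}\Big(\sum_{l\ne j}d_l\Big)^r\Big\}.$$

The second lemma turns this into an efficiency bound. It does not require an equilibrium, so it also applies to limit points of the stochastic process.

**Lemma 4.2.** *Let $C>0$, let $b$ be a vector, and put $E=\sum_jb_j$. Suppose that for all $j$,*

$$0\le b_j\le\bar q_j\qquad\text{and}\qquad\bar q_j\le E+C\,S(b)\,b_j^{1-r}.$$

*Then $E>0$ and $E_c/E\le\min\{1+CK^{1-r},\ p+C^pK^p/W\}$. In particular, $E_c/E\le6\Lambda$ if $C=2$, and $E_c/E\le18p\Lambda$ if $C=2p$.*

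Theorem 3.4 needs a different argument. We bound the loss in terms of $\sum_i(Z_i/Z_c)^{1/r}$, and control this sum by an entropy inequality for the $m$ trial distributions.

### 4.2 Two Sources of Loss

Our constructions contain a *hit*, an item of high average quality, and many *distractors* of low average quality. They combine two effects.

The first is *fragmentation*. Each of $M$ mainstream types prefers a private niche item to the hit. Personalisation gives the best slots to these niche items, and none of them has enough buyers to become popular.

The second is *incubation*. Each of $N$ fan types is shown a list in which its favourite distractors face no competition. Those items gain popularity that they would not gain in a common list, and the shared signal then draws mainstream users to them.

In the extremal markets for Theorem 3.4, the two effects cost factors $M^s$ and $N^s$. Splitting the $m$ types evenly between the two roles gives the constant $1/4$.

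## 5 A Numerical Example

A large loss is possible with moderate parameters. Take $r=1/2$ and 50 slots, the list length used in [12]. Give the first slot weight $7$ and the others weight $1$; rescaling the profile changes nothing. There are 49 equally frequent types and 50 items, namely one hit and one niche item per type. A user always buys the hit or her own niche item after trying it, and buys nothing else. Her personalised list breaks the tie in favour of her niche item.

The common ranking puts the hit first, and (2) gives

$$E_c=\frac{49+1/49}{50}\approx0.980 .$$

For the personalised ranking, let $u_j=\sqrt{b_j}$ and $U=\sum_ju_j$, and index the niche items by their types. Then $Z_i=U+6u_i$, and (1) reads $u_i(U+6u_i)=1/7$. Hence all the $u_i$ are equal, and all the $Z_i$ have one value $Z$. We get $u_i=1/(7Z)$, $u_{\rm hit}=1/Z$ and $Z^2=62/7$. The unique interior TOME therefore has

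$$E=\frac2{Z^2}=\frac7{31}\approx0.226 .$$

Every type's equilibrium purchase probability falls from 98% to 23%. The ratio is about $4.34$. By Theorem 3.3, no market with 50 slots and $r=1/2$ has a ratio above $4.5$.

## 6 Conclusion

With a shared sublinear popularity signal, ranking by exact personal qualities can be polynomially worse than not personalising, even in a stable market. For position-only visibility and a common exponent, we have determined the worst loss in terms of the profile, the list length and the number of types.

These are worst-case results, and several of the constructions use widely separated qualities. They do not contradict the gains observed on MovieLens, but they show that those gains depend on the data. It remains open to extend the upper bounds to unequal appeals and type-dependent exponents, and to decide whether the factor $p$ in Theorem 3.6 is needed.

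## Appendix A: Upper Bounds at Equilibrium

### A.1 Proof of Lemma 4.1

A user of type $i$ tries an item below $j$ with probability at most $v_{ij}R_j/Z_i$. This is also true when $v_{ij}=0$, since all items below $j$ are then invisible. Every item not below $j$ has quality at least $q_{ij}$ for her. Hence

$$Y\ge\sum_ia_{ij}\Big(1-\frac{v_{ij}R_j}{Z_i}\Big)=\bar q_j-R_jg_j .$$

Now suppose that $j$ is in position $\ell\le k$. Divide the later positions into consecutive blocks of length $K$, numbered $u=0,1,\dots$. The weights in block $u$ are at most $\iota_{\ell+uK}\le2^{-u}\iota_\ell$, so that block contributes at most $2^{-u}S(d)$. Thus $R_j\le2S(d)$.

Finally, at most $k-1$ visible items lie below $j$, and each has $v_{il}\le v_{ij}$. Hölder's inequality gives the remaining bound. ∎

### A.2 Proof of Lemma 4.2

If $E=0$, the hypothesis gives $\bar q_1\le0$, which is false. Put $\lambda=E_c/E$, $S=S(b)$ and $B=K^p/W$. Note that $B\ge K^s\ge1$.

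By Hölder's inequality, $S\le K^{1-r}E^r$. Since $E_c\le\bar q_1$ and $b_1\le E$, the hypothesis for $j=1$ gives $\lambda\le1+CK^{1-r}$.

For the second bound, average the hypothesis with the weights $x_j^c=\iota_j(b_j^c)^r/Z_c$. Using $\iota_j\le1$ and Hölder's inequality,

$$E_c=\sum_jx_j^c\bar q_j\le E+\frac{CS}{Z_c}\sum_j(b_j^c)^rb_j^{1-r}\le E+\frac{CS}{Z_c}E_c^rE^{1-r}.$$

From $b_j\le\bar q_j$ we have $S\le\sum_{j\le K}\bar q_j^{\,r}$. Chebyshev's sum inequality and convexity then give

$$Z_c^p\ge\sum_{j\le K}\iota_j^p\bar q_j^{\,rp}\ge\frac WK\sum_{j\le K}\bar q_j^{\,rp}\ge W\Big(\frac SK\Big)^p=\frac{S^p}B .$$

So $S/Z_c\le B^{1-r}$. By the weighted AM–GM inequality,

$$\lambda\le1+(C^pB)^{1-r}\lambda^r\le1+(1-r)C^pB+r\lambda .$$

This rearranges to $\lambda\le p+C^pB$.

If $\Lambda=K^{1-r}$, the first bound is at most $3\Lambda$ for $C=2$ and at most $3p\Lambda$ for $C=2p$. Otherwise $K^s\le B=\Lambda<K^{1-r}$, so $s<1$ and $p<2$. The second bound is then at most $2+4B\le6\Lambda$ for $C=2$, and at most $2+16B\le18\Lambda$ for $C=2p$. ∎

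### A.3 Upper Bounds in Theorems 3.1, 3.3 and 3.5

At an interior TOME, $Y(b)=E$ and $g_j(b)=b_j^{1-r}$. By Lemma 4.1, the hypothesis of Lemma 4.2 holds with $C=2$. This proves the upper bound in Theorem 3.1.

Lemma 4.1 also gives

$$\bar q_j\le E+(k-1)^{1-r}(E-b_j)^rb_j^{1-r}. \tag{3}$$

The maximum of $(E-z)^rz^{1-r}$ over $z\in[0,E]$ is $c_rE$. Since $E_c\le\bar q_1$, the upper bound in Theorem 3.3 follows.

For Theorem 3.5, weaken (3) to $\bar q_j\le E+k^{1-r}E^rb_j^{1-r}$. Minkowski's inequality gives

$$\Big(\sum_{j\le k}\bar q_j^{\,p}\Big)^{1/p}\le2k^{1-r}E .$$

The next sums run over the support of $\phi^c$. There $x_j^c=E_c\phi_j^c/\bar q_j$, and so $1/E_c=\sum_j\phi_j^c/\bar q_j$. Jensen's inequality gives $\log E_c\le\sum_j\phi_j^c\log\bar q_j$. Applying Jensen's inequality again,

$$\log E_c+(1-r)H(\phi^c)\le\frac1p\sum_j\phi_j^c\log\frac{\bar q_j^{\,p}}{\phi_j^c}\le\frac1p\log\sum_{j\le k}\bar q_j^{\,p}\le\log\big(2k^{1-r}E\big).\qquad∎$$

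### A.4 Upper Bound in Theorem 3.4

Let $A_i=\big(\sum_j(a_{ij}v_{ij})^p\big)^{1/p}$. The personalised ranking sorts row $i$ of $a$, so the rearrangement inequality gives $\sum_j(a_{ij}\iota_j)^p\le A_i^p$. By (2) and Minkowski's inequality,

$$E_cZ_c^p\le\Big(\sum_iA_i\Big)^p. \tag{4}$$

The common ranking sorts $\bar q$, so rearrangement also gives

$$\sum_jv_{ij}^p\bar q_j^{\,s}\le Z_c^p\quad\text{for every } i. \tag{5}$$

Fix an interior TOME $b$, and evaluate $Z_i$ and $x_{ij}$ there. Since $p>1$, equation (1) gives $E=\sum_jg_j(b)^p\ge\sum_i(A_i/Z_i)^p$. By Hölder's inequality, $\sum_iA_i\le E^{1-r}\big(\sum_iZ_i^{1/r}\big)^r$. Together with (4), this yields

$$\frac{E_c}E\le\Big(\sum_i(Z_i/Z_c)^{1/r}\Big)^s. \tag{6}$$

Let $X_j=\max_ix_{ij}$. Then $b_j=\sum_ia_{ij}x_{ij}\le\bar q_jX_j$. Fix $i$, and sum over the items with $x_{ij}>0$. By (5) and Jensen's inequality,

$$Z_c^p\ge\sum_jv_{ij}^p\Big(\frac{b_j}{X_j}\Big)^s=Z_i^p\sum_jx_{ij}\Big(\frac{x_{ij}}{X_j}\Big)^s\ge Z_i^pe^{-s\kappa_i},\qquad\kappa_i=\sum_jx_{ij}\log\frac{X_j}{x_{ij}} .$$

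Since $p/s=1/r$, we obtain $(Z_i/Z_c)^{1/r}\le e^{\kappa_i}$.

Assign each item $j$ to one type that attains $X_j$. Let $u_i$ be the probability that type $i$ tries an item assigned to another type, and let $T=\sum_jX_j$. Then $\sum_i(1-u_i)=T$. Items assigned to $i$ contribute nothing to $\kappa_i$. Applying Jensen's inequality to the other items,

$$\kappa_i\le u_i\log\frac T{u_i}\le u_i\log T+(1-u_i),$$

where the middle term is read as $0$ if $u_i=0$. Convexity of the exponential gives $e^{\kappa_i}\le u_iT+(1-u_i)e$. Therefore

$$\sum_ie^{\kappa_i}\le(m-T)T+eT\le\frac{(m+e)^2}4 .$$

Substituting in (6) completes the proof. ∎

## Appendix B: Lower Bound Constructions

We specify consensus markets by the numbers $\omega_i,\theta_j$ and the sets $L_i$. An item is *private* if it belongs to only one set. Items with equal $\theta_j$ are listed in any fixed order. A consensus market with one type has $E_c/E=1$, which settles every lower bound that is at most $1$.

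Some constructions have a small parameter $\eta>0$ on which the personalised rankings do not depend. The following lemma lets us calculate at $\eta=0$.

**Lemma B.1.** *Fix the visibilities, and let $a(\eta)\to a(0)$ as $\eta\to0$. Suppose that each type $i$ has an item with $a_{ij}(0)v_{ij}>0$. Then the solutions of (1) stay bounded, and each of their limit points solves (1) for $a(0)$, with all $Z_i>0$. Also, $E_c$ tends to the value of (2) at $a(0)$.*

*Proof.* The inequality $b_j\le\bar q_j$ bounds $b$, and hence every $Z_i$, from above. By (1), each item with $a_{ij}(0)v_{ij}>0$ then has $b_j$ bounded away from zero. So every $Z_i$ is bounded away from zero, and (1) passes to the limit. The expression for $E_c$ in (2) is continuous in the sorted vector $\bar q\neq0$. ∎

### B.1 Lower Bound in Theorem 3.1

If $K\le2$, then $\Lambda\le2$ and there is nothing to prove. Let $K\ge3$, $N=K-1$ and $\beta=2N^{r-2}<1$. By the minimality of $K$, some position $\ell$ has $\iota_{\ell+N}>\iota_\ell/2$. In particular $\ell+N\le k$.

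The market has one hit ($\theta=1$), $N$ distractors ($\theta=\eta$), private niche items ($\theta=2$) and private fillers ($\theta=\eta^2$). There are two kinds of users.

- Each of $M$ mainstream types has $\omega=1/M$. Its set contains $\ell-1$ niche items, the hit, all $N$ distractors, and $k-\ell-N$ fillers.
- Each distractor has one fan type, with $\omega=\beta/\eta$. Its set contains that distractor and $k-1$ fillers.

Let $\eta\to0$ and apply Lemma B.1. In the limit, fillers have no sales, and each distractor is bought only by its fans. Equation (1) for a distractor reads $b_j^{1-r}=\beta/b_j^r$, so $b_j=\beta$.

A mainstream type sees the hit in position $\ell$ and the distractors in positions $\ell+1,\dots,\ell+N$. It therefore has $Z_i\ge\iota_\ell N\beta^r/2$. By (1) and the choice of $\beta$,

$$b_{\rm hit}^{1-r}\le\frac2{N\beta^r}=(N\beta)^{1-r}.$$

Each niche item has sales $O(M^{-p})$, so together they have sales $O(M^{-s})$. As $M\to\infty$, it follows that

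$$E\le2N\beta+o(1)=4N^{r-1}+o(1).$$

The average qualities are $1$ for the hit, $\beta$ for a distractor, $2/M$ for a niche item and $0$ for a filler. Put $W'=\sum_{j=2}^K\iota_j^p$, so that $W'\le\min\{W,N\}$. By (2), $E_c\ge1/(1+\beta^sW')-o(1)$. Hence

$$\mathrm{PoP}(\iota)\ge\frac{N^{1-r}}{4(1+\beta^sW')}. \tag{7}$$

Note that $N\ge2K/3$. If $r\ge1/2$, then $\beta^sW'\le\beta N\le2$, and the right side of (7) is at least $K^{1-r}/18$. If $r<1/2$, then $N^{1-r}\beta^{-s}=2^{-s}N^p\ge\frac29K^p$. The right side of (7) is then at least

$$\frac18\min\Big\{\frac23K^{1-r},\ \frac29\cdot\frac{K^p}W\Big\}\ge\frac\Lambda{36}.\qquad∎$$

### B.2 Proof of Corollary 3.2

If $\alpha=0$, then $K=k$. If $\alpha>0$, every position $\ell$ with $2^{-1/\alpha}k<\ell\le k$ has $\iota_k>\iota_\ell/2$. In both cases $K=\Theta(k)$.

If $\alpha p<1$, then $W=\Theta(k^{1-\alpha p})$, and so $K^p/W=\Theta(k^{(r+\alpha)p})$. If $\alpha p\ge1$, then $W\le1+\log k$, and so $\Lambda=\Theta(k^{1-r})$. In this second case we also have $(r+\alpha)p>1-r$. Theorem 3.1 gives the claim in both cases. ∎

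### B.3 Lower Bounds in Theorems 3.3 and 3.5

Let $h\ge1$, $N=k-2h\ge1$ and $\beta,\varepsilon\in(0,1)$. The profile has $h$ slots of weight $1$ and $k-h$ slots of weight $\varepsilon$. There are $M\ge3$ types, each with $\omega=1/M$. Each set contains $h$ private niche items ($\theta=2$), the same $h$ hits ($\theta=1$), and the same $N$ distractors ($\theta=\beta$).

The common ranking puts the hits first. By (2), as $\varepsilon\to0$, the probability of trying a hit tends to $1$, $E_c\to1$ and $H(\phi^c)\to\log h$. These limits are uniform in $M$.

Under the personalised ranking, uniqueness and symmetry give all types the same normaliser $Z$. By (1),

$$b_{\rm niche}=\Big(\frac2{MZ}\Big)^p,\qquad b_{\rm hit}=\Big(\frac\varepsilon Z\Big)^p,\qquad b_{\rm distractor}=\Big(\frac{\varepsilon\beta}Z\Big)^p,$$

where $Z^p=h(2/M)^s+\varepsilon^p(h+N\beta^s)$. For fixed $\varepsilon$ and $M\to\infty$, the total sales of these types satisfy

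$$\frac{2h(2/M)^s+\varepsilon^p(h+N\beta^p)}{h(2/M)^s+\varepsilon^p(h+N\beta^s)}\ \longrightarrow\ F:=\frac{h+N\beta^p}{h+N\beta^s}.$$

**Theorem 3.3.** If $k-2\le s$, then $c_r(k-2)^{1-r}\le r<1$, and a market with one type suffices. Otherwise take $h=1$ and $\beta=(s/N)^{1-r}$. Then

$$\frac1F=\frac{1+s^rN^{1-r}}{1+s}=(1-r)+c_r(k-2)^{1-r}.$$

Choose $\varepsilon$ small and then $M$ large. Each type contributes $(F+o(1))/M$ to sales under the personalised ranking. Under the common ranking, it contributes at least $(1-o(1))/M$ through the hit alone. This proves the claim for every type. ∎

**Theorem 3.5.** Take $h=\lceil k^\gamma\rceil$ and $\beta=(h/N)^{1-r}$. Then $F=2\beta/(1+\beta)\le2\beta$. Let $\mu=\beta\log^2k$, which is below $1$ for large $k$.

Add one type with $\omega=\mu$. Its set contains one private item with $\theta=1$ and $k-1$ private fillers with $\theta=\eta$. The hits still come first in the common ranking, so the limits $E_c\to1$ and $H(\phi^c)\to\log h$ still hold.

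Under the personalised ranking, the new type shares no item with the others. As $\eta\to0$, the sales of its first item tend to $\mu$ and those of its fillers tend to $0$. As $M\to\infty$, the niche items contribute $O(M^{-s})$ to sales and $O(M^{-s}\log M)$ to the entropy. In the limit,

$$E=\mu+F\le\beta(\log^2k+2).$$

All but a fraction $\delta\le2/\log^2k$ of these sales go to one item, and the rest go to fewer than $k$ items. The limiting entropy is therefore at most

$$-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log k=o(1).$$

For each $k$, choose $\varepsilon$ small enough, then $M$ large enough, then $\eta$ small enough. Since $\log h=\gamma\log k+o(1)$ and $1/\beta=\Theta(k^{(1-r)(1-\gamma)})$, all three claims follow. ∎

### B.4 Lower Bound in Theorem 3.4

We may assume that $m\ge3$. Let $M=\lceil m/2\rceil$ and $N=\lfloor m/2\rfloor$. The profile is $(1,\varepsilon,\dots,\varepsilon)$, with $k=2+NG$ slots for a large integer $G$. There is one hit ($\theta=1$), and there are $N$ groups of $G$ distractors ($\theta=\eta$).

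- Each of $M$ mainstream types has $\omega=1/M$. Its set contains a private niche item ($\theta=1+\eta$), the hit, and all the distractors.
- Each group has one fan type, with $\omega=\varepsilon/\eta$. Its set contains that group and $k-G$ private fillers ($\theta=\eta^2$).

Let $\eta\to0$ and apply Lemma B.1. In the limit, fillers have no sales. Each group is bought only by its fans, and has total sales $\varepsilon$. By (1), the normaliser $z$ of a fan type satisfies

$$z^p=\varepsilon^s\big(1+(G-1)\varepsilon^p\big).$$

The fan's top item contributes at most $\varepsilon^r$ to $z$. The other $G-1$ items of the group have visibility $\varepsilon$, both for the fan and for every mainstream type. Each mainstream type therefore has $Z_i\ge Z_*:=N(z-\varepsilon^r)$. Whenever $Z_*>0$, equation (1) for the niche items and the hit gives

$$E\le N\varepsilon+M(MZ_*)^{-p}+(\varepsilon/Z_*)^p .$$

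The average qualities are $1$ for the hit, $1/M$ for a niche item and $\varepsilon$ for a distractor. Since $M\ge2$, the common ranking puts the hit first. By (2),

$$E_c\ge\frac1{1+M\varepsilon^p+NG\varepsilon^{p+s}} .$$

Fix $\zeta>0$, set $\varepsilon=(\zeta/G)^{1/(p+s)}$, and let $G\to\infty$. Then $\varepsilon\to0$ and $z^p\to\zeta$, so

$$\mathrm{PoP}_m\ge\frac{M^sN^p\zeta}{1+N\zeta}.$$

Letting $\zeta\to\infty$ gives $\mathrm{PoP}_m\ge(MN)^s=\lfloor m^2/4\rfloor^s$. ∎

## Appendix C: Proof of Theorem 3.6

We use the conditional Borel–Cantelli lemma in the following form [5]. Let $\xi_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Almost surely, either both $\sum_t\xi_t$ and $\sum_t\mathbb E[\xi_t\mid\mathcal F_{t-1}]$ are finite, or the ratio of their partial sums tends to $1$.

Taking $\xi_t=d_j^t-d_j^{t-1}$ gives, almost surely,

$$\sum_{\tau<t}y_j(d^\tau)=d_j^t+o(t). \tag{8}$$

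Next take $\xi_t=(d_j^t-d_j^{t-1})(d_j^{t-1})^{-r}$. This is a discrete form of the substitution $\phi_j\mapsto\phi_j^{1-r}$ used in [8]. Its conditional mean is $g_j(d^{t-1})$, and its partial sum up to time $t$ is at most $\int_0^{d_j^t}u^{-r}\,du=p\,(d_j^t)^{1-r}$. Hence, almost surely,

$$\sum_{\tau<t}g_j(d^\tau)\le p\,(d_j^t)^{1-r}+o(t^{1-r}). \tag{9}$$

Fix a trajectory on which (8) and (9) hold for all $j$. Let $b$ be any limit point of the bounded sequence $d^t/t$, and put $E=\sum_jb_j$. It suffices to prove both bounds for $E$.

**The bound in terms of the profile.** Since $y_j\le\bar q_j$, equation (8) gives $b_j\le\bar q_j$. The sequence $S(d^\tau)$ is nondecreasing, so summing Lemma 4.1 over $\tau<t$ yields

$$t\,\bar q_j\le\sum_{\tau<t}Y(d^\tau)+2S(d^t)\sum_{\tau<t}g_j(d^\tau).$$

Divide by $t$, and use (8), (9) and $S(d^t)=t^rS(d^t/t)$. Along the subsequence that defines $b$, we obtain

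$$\bar q_j\le E+2p\,S(b)\,b_j^{1-r}.$$

Lemma 4.2 now gives $E\ge E_c/(18p\Lambda)$.

**The bound in terms of the number of types.** Let $X_j^t=\frac1t\sum_{\tau<t}\sum_ix_{ij}(d^\tau)$, so that $\sum_jX_j^t=m$. Since $a_{ij}\le\bar q_j$, equation (8) gives $d_j^t/t\le\bar q_jX_j^t+o(1)$. By Hölder's inequality and (5),

$$t^{-r}Z_i(d^t)\le\Big(\sum_jv_{ij}^p\bar q_j^{\,s}\Big)^{1-r}m^r+o(1)\le m^rZ_c+o(1).$$

Since $\sum_{1\le\tau<t}\tau^{-r}\sim p\,t^{1-r}$, it follows that

$$\sum_{\tau<t}g_j(d^\tau)\ge(1-o(1))\,\frac{p\,t^{1-r}}{m^rZ_c}\sum_ia_{ij}v_{ij}.$$

Comparing this with (9) gives $b_j^{1-r}\ge\sum_ia_{ij}v_{ij}/(m^rZ_c)$. Raise this to the power $p$ and sum over $j$. By convexity and (4),

$$E\ge\frac{\sum_iA_i^p}{m^sZ_c^p}\ge\frac{\big(\sum_iA_i\big)^p}{m^{2s}Z_c^p}\ge\frac{E_c}{m^{2s}}.\qquad∎$$
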